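# Near-Optimal Online Steiner Forests with Constant Amortized Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online Steiner forest problem with recourse, pairs of nodes of a metric space arrive one at a time and never depart. A cheap forest connecting every pair must be maintained with few edge changes. The best previous algorithm known to us achieves a constant competitive ratio with a logarithmic amortized number of changes.

We show that for every $\varepsilon>0$ there is a deterministic $(1+\varepsilon)$-competitive algorithm with amortized budget $(1/\varepsilon)^{O(1)}$, in every metric space. The benchmark is the cheapest forest on the nodes revealed so far. If the metric is known in advance, this is the true Steiner optimum. The algorithm solves NP-hard subproblems exactly, so the result concerns recourse and not running time.

The proof rests on a repair theorem. For nested, suitably sparsified instances of bounded cost, and arbitrary solutions of bounded cost, all but constantly many of the solutions can be adapted to the next instance at almost no extra cost and with few new edges.

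## 1 Introduction

In the *online Steiner forest* problem, each iteration brings a request to connect two nodes of a metric space. We have to maintain a network of low cost that satisfies all requests so far. The problem models several communication groups that may share links. If edges can never be removed, the optimal competitive ratio after $t$ requests is $\Theta(\log t)$ [4, 12].

*Recourse* changes this picture. An algorithm has *amortized budget* $k$ if it inserts at most $kt$ edges in the first $t$ iterations, while deletions are free. Megow, Skutella, Verschae and Wiese [17] asked how much recourse is needed for nearly optimal solutions. For minimum spanning trees (MSTs) they achieved ratio $1+\varepsilon$ with amortized budget $O(\frac1\varepsilon\log\frac1\varepsilon)$. Their algorithm relies on the fact that single edge swaps lead to an MST.

Steiner forests have no such exchange property, and one request can affect many short edges. Think of many tiny requests lined up with small gaps between them. A long request is served cheaply by closing all the gaps. If later requests move the long connection elsewhere, the gaps should be reopened. We show that, nevertheless, a constant amortized budget suffices for every ratio above 1.

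**Related Work.** Imase and Waxman [12] introduced recourse for Steiner trees. Besides their MST algorithm, Megow et al. [17] obtained ratio $2+\varepsilon$ for Steiner trees and tours. They also proved that ratio $1+\varepsilon$ for MSTs requires amortized budget $\Omega(1/\varepsilon)$, and that no constant non-amortized budget gives a ratio below 2. Gu, Gupta and Kumar [10] achieved a constant ratio for Steiner trees with one swap per arrival. Gupta and Kumar [11] treated departures. Maharjan et al. [16] obtained ratio $2+\varepsilon$ with departures and a constant non-amortized budget.

Online Steiner forests without recourse were studied in [2, 4]. Gupta and Kumar [11] asked for a constant ratio with constant recourse, even amortized and for arrivals only. The closest earlier result is due to Long, Mahabadi, Sarkar and Tarnawski [15]. For $n$ requests and $1\le\lambda\le\log n$, they achieve ratio $O((\log n)/\lambda)$ with amortized budget $O(\lambda)$.

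**Our Contribution.** Our main result, Theorem 2 in Sect. 3, is a deterministic $(1+\varepsilon)$-competitive algorithm for arriving requests with amortized budget $(1/\varepsilon)^{O(1)}$. For algorithms with unrestricted running time, this answers the amortized, arrivals-only question of [11], with a ratio arbitrarily close to 1.

Our model contains the online MST problem. By [17], amortization is therefore necessary, and the dependence on $\varepsilon$ is optimal up to the exponent. Polynomial running time is impossible for small $\varepsilon$ unless P = NP [5]. We leave open whether polynomial-time algorithms with constant budget can match the best offline approximation ratio.

The algorithm freezes the short edges of an optimal solution and recomputes only the longer ones, on a hierarchy of length thresholds. The difficulty is to show that frozen edges rarely become a bad choice. Requests on each of logarithmically many scales could conceivably spoil them.

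Our repair theorem, Theorem 1, bounds the number of such events independently of the number of requests. It is in the spirit of Conjecture 4 in the conference version of [17], on the total decrease of the MST cost. It counts only substantial changes, and we neither use nor prove that conjecture. Section 4 shows that a short tour looks like a line at most places and scales. Section 5 uses this to thread new requests into the paths that serve old ones.

Several ingredients come from earlier work. We use the freezing of outdated requests from [17], prize-collecting clustering [3], and the decomposition of Borchers and Du [6]. Our sparsification uses standard net hierarchies (see, e.g., [18]). Section 4 is a discrete relative of quantitative rectifiability [8, 9, 13], and its potential function is modeled on the cluster-diameter arguments for light spanners [7, 14].

## 2 Problem Definitions

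An instance consists of finite subsets $M_1\subseteq M_2\subseteq\cdots$ of a metric space with distance $d$. In iteration $t$ the algorithm learns $M_t$, the distances within $M_t$, and one *request*, which is a pair of distinct nodes of $M_t$.

A graph is a set of edges $uv$, with cost or length $c(uv)=d(u,v)$. We also regard requests as edges. A graph *satisfies* a request if it connects its two ends. It is *feasible* in iteration $t$ if it uses only nodes of $M_t$ and satisfies all requests so far. Let $\mathrm{OPT}_t$ be the least cost of a feasible graph.

An algorithm outputs feasible forests $T_1,T_2,\dots$, and $T_0=\emptyset$. It is $\alpha$-*competitive* with *amortized budget* $k$ if, for all $t$,
$$c(T_t)\le\alpha\,\mathrm{OPT}_t\qquad\text{and}\qquad\sum_{s\le t}|T_s\setminus T_{s-1}|\le kt .$$

If $M_1$ is the whole space, this is the online Steiner forest problem in a known metric. If $M_t=\{v_0,\dots,v_t\}$ and the requests are $v_0v_t$, it is the online MST problem of [17].

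We use three standard facts.

- *Shortcutting.* Let $A$ be a set of nodes of a graph $G$. There are at most $|A|$ edges within $A$, of total cost at most $2c(G)$, that connect the same pairs of $A$ as $G$ does. In particular, $\mathrm{OPT}_s\le2\,\mathrm{OPT}_t$ for $s\le t$.
- Any $n$ requests have an optimal solution with at most $4n$ edges.
- Our algorithms may output graphs with cycles. A spanning forest can be maintained with at most one insertion per change of the graph, which at most doubles the amortized budget.

**Lemma 1.** *Items with non-negative values start in singleton groups, and groups are merged two at a time. Suppose that in every merge, each of the two groups contains an item of value at least $1/\alpha$ times the price of the merge. Then the total price is at most $\alpha$ times the total value.*

*Proof.* Take the most valuable item of each group, breaking ties consistently, and charge the less valuable of the two. No item is charged twice. □

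Throughout, $\varepsilon$ is smaller than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

## 3 An Online Approximation Scheme with Amortized Constant Budget

We first make the requests sparse and state the repair theorem. We then solve a bounded version of the problem with additive error, and finally remove the bounds.

### 3.1 Sparse Requests and Their Repair

A set of requests is *sparse* if it is a forest and, for every $x>0$, the ends of the requests of length at least $x$ form a set with pairwise distances greater than $\varepsilon x$. If a graph of cost at most 1 satisfies a sparse set, then
$$\#\{\text{requests of length at least }x\}\le\frac{2}{\varepsilon x}.\tag{1}$$
Indeed, these requests are no more numerous than their ends. The balls of radius $\varepsilon x/2$ around the ends are disjoint, and the graph contains a path from the center of each ball to its outside. This is the analogue of a bound of Alon and Azar [1] for greedy edges.

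**Lemma 2.** *An online procedure can replace each request by a batch of new requests, between ends of the original requests so far, such that the following holds after $t$ original requests. The new requests are sparse and number at most $2t$. Every graph satisfying them satisfies the original requests. Their optimum is at most $(1+4\varepsilon)\mathrm{OPT}_t$.*

*Proof.* We maintain node sets $W_i$, $i\in\mathbb Z$, initially empty. Let a request $uv$ with $2^j\le d(u,v)<2^{j+1}$ arrive. We *lift* $u$ by treating all $i\le j$ in increasing order:

- If some $u'\in W_i$ has $d(u,u')\le4\varepsilon2^i$, propose the *link* $uu'$ and replace $u$ by $u'$.
- Otherwise, add $u$ to $W_i$.

For all sufficiently small $i$ the node does not move, so this is well defined. We lift $v$ in the same way and propose the pair of resulting nodes. A proposed pair becomes a new request unless its ends coincide or are already connected by new requests.

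The new requests form a forest on at most $2t$ nodes, and they connect every original pair. We have $W_{i+1}\subseteq W_i$, and distances within $W_i$ exceed $4\varepsilon 2^i$. A lift moves a node by at most $8\varepsilon2^j$. Hence every proposed pair has both ends in some $W_i$ and length at most $4\cdot2^i$. This proves sparsity.

For the cost, start from an optimal forest and add, in order of proposal, each link that joins two components. Consider a link proposed at index $i$. Each of its ends is connected by earlier links to an original request of length at least $2^i$, and thus to an optimal component of cost at least $2^i$. By Lemma 1, the added links cost at most $4\varepsilon\,\mathrm{OPT}_t$. The result satisfies all proposed pairs. □

The next theorem is proved in Sects. 4 and 5. The graphs $X_i$ in it need not be related to each other.

**Theorem 1 (Repair).** *Let $0<\gamma\le\varepsilon$ and $m>0$. Let $B_1,\dots,B_q$ be disjoint sets of requests whose union is sparse and has at most $m$ elements. Let $Y,X_1,\dots,X_q$ be graphs of cost at most 3, where $Y$ satisfies all these requests and $X_i$ satisfies $B_1\cup\dots\cup B_{i-1}$.*

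*For all but $\gamma^{-O(1)}$ indices $i$, there are a set $D\subseteq X_i$, an edge set $N$, and a union $Y_i$ of components of $Y$ such that:*

*(a) $c(N)\le c(D)+O(\gamma)$, $\;|N|=O(m/\gamma)$, and $c(Y_i)=O(\gamma)$;*

*(b) $N$ uses only nodes of $X_i$ and ends of requests in $B_i$, and $D$ contains no edge of $Y$ of length at most $\gamma/m$;*

*(c) $(X_i\setminus D)\cup N$ satisfies $B_i$, and it connects any two nodes of $Y\setminus Y_i$ that $X_i$ connects.*

### 3.2 Bounded Instances

In a *bounded instance*, each iteration brings a possibly empty batch of requests. All requests together are sparse, their number is at most a known bound $n$, and $\mathrm{OPT}_t\le1$ for all $t$.

Let $K\ge4$ be an absolute constant, fixed in Lemma 5. Put $r_0=1/n$, and for $j\ge1$ let
$$\delta_j=\frac{\varepsilon}{100^j},\quad\gamma_j=\delta_j^3,\quad r_j=\frac{r_{j-1}}{\gamma_j^K},\quad R_j=\frac{r_j}{\gamma_j^4},\quad n_j=\frac{3}{r_{j-1}} .$$
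Let $h\ge1$ be minimal with $r_h>2$. The algorithm has *levels* $1,\dots,h$, and level $j$ holds a set $F_j$ of frozen edges. Write $F_{<j}=F_1\cup\dots\cup F_{j-1}$.

An edge is *$j$-short* if it is shorter than $r_j$. Level $j$ uses the modified cost
$$c_j(e)=c(e)+\frac{\gamma_j}{n_j}+\begin{cases}\delta_j\,c(e)&\text{if $e$ is $j$-short,}\\0&\text{otherwise.}\end{cases}$$
The fixed surcharge limits the number of edges. The proportional one discourages freezing edges that bring no real saving. For $j\le h+1$, the current state defines
$$\Phi_j=\sum_{l<j}c(F_l)+\min\{c_j(Z):F_{<j}\cup Z\text{ is feasible}\}.$$

> **Algorithm Level-Freeze**
>
> All sets $F_j$ start empty. In every iteration:
>
> 1. Add each new request $e$, as an edge, to $F_j$ for the least $j$ with $c(e)<R_j$.
> 2. In the first iteration, let $k=1$. Later, let $k$ be the least level with $\Phi_{k+1}>\Phi_k+\delta_k$, and skip Step 3 if there is none.
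> 3. For $j=k,\dots,h$, *recompute* level $j$: let $Z_j$ attain the minimum in $\Phi_j$, and replace $F_j$ by the set of $j$-short edges of $Z_j$.
> 4. Output $F_1\cup\dots\cup F_h$.

**Competitive Analysis.** The test in Step 2 enforces the cost guarantee directly.

**Lemma 3.** *The output is feasible and costs at most $\mathrm{OPT}_t+\varepsilon$. Whenever level $j$ is recomputed, $\Phi_j\le2$.*

*Proof.* An optimum with at most $4n$ edges shows that $\Phi_1\le\mathrm{OPT}_t+2\delta_1$. Hence, if $\Phi_{l+1}\le\Phi_l+\delta_l$ for all $l<j$, then $\Phi_j\le\mathrm{OPT}_t+\varepsilon\le2$.

Suppose level $j$ is recomputed in this situation. Then $Z_j\setminus F_j$ has cost at most 2 and at most $2/r_j$ edges. Using it in the definition of $\Phi_{j+1}$ gives
$$\Phi_{j+1}\le\Phi_j+2\delta_{j+1}+\gamma_{j+1}\le\Phi_j+\delta_j .$$
By induction, $\Phi_{h+1}\le\mathrm{OPT}_t+\varepsilon$ in Step 4, and this bounds the cost. Step 1 preserves feasibility. So does Step 3, because $F_h=Z_h$. □

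**Amortized Budget Bound.** By (1), at most $\gamma_j^3/r_j$ requests have length at least $R_j$. Consequently, in Step 2 of every iteration after the first,
$$F_{<j}\text{ can be made feasible by adding at most }n_j\text{ edges.}\tag{2}$$
For $j=1$, add all requests. For $j>1$, add the at most $2/r_{j-1}$ edges of $Z_{j-1}$ that are not $(j-1)$-short, and all requests of length at least $R_{j-1}$.

A *period* of level $j>1$ runs from an iteration that recomputes level $j-1$ until just before the next such iteration. Level 1 has a single period. Within a period, $F_{<j}$ changes only by receiving requests.

**Lemma 4.** *Level $j$ is recomputed at most $Q_j:=K\gamma_j^{-C}$ times per period, where $C$ is an absolute constant independent of $K$.*

*Proof.* Write $\delta=\delta_j$ and $\gamma=\gamma_j$. Let $s_0<\dots<s_q$ be the iterations of the period that recompute level $j$, and let $\varphi_i\in[0,2]$ be the value of $\Phi_j$ at the recomputation in $s_i$.

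Split the requests of the iterations in $(s_{i-1},s_i]$ into the set $B_i$ of those of length at least $R_j$, and the rest $S_i$. Let $X_i$ be $F_{<j}\cup Z_j$ at the end of iteration $s_{i-1}$. Let $Y$ be the union of $F_{<j}$ and an optimal solution, both taken in iteration $s_q$. Apply Theorem 1 with $m=\gamma^3/r_j$. We claim that every non-exceptional index $i$ satisfies
$$\varphi_i\le\varphi_{i-1}+2c(S_i)-\delta^2/4.\tag{3}$$

Let $Z$ be the set $Z_j$ chosen in $s_{i-1}$. From now on, the sets $F_l$ and the value $\Phi_{j+1}$ refer to Step 2 of iteration $s_i$. The edges of $F_{<j}$, if any, lie in $Y$ and are shorter than $R_{j-1}\le\gamma/m$. Hence $D\subseteq Z$. Let $D^-$ be the set of $j$-short edges of $D$. Since $|N|=O(\gamma^2/r_j)$, we have $|N|\le n_{j+1}\le n_j$, and the $j$-short edges of $N$ cost $O(\gamma)$ in total.

By (c), the graph
$$G=F_{<j}\cup(Z\setminus D)\cup N\cup S_i$$
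satisfies every current request, except possibly some with ends in $Y_i$. By (b), it uses only revealed nodes.

For $l\in\{j,j+1\}$, take a minimal set of requests whose addition makes $G\cup F_{<l}$ feasible. It is a forest on the components of that graph, so by (2) it has at most $n_l$ elements. Shortcutting $Y_i$ to their ends gives a set $J_l$ of at most $2n_l$ edges, of cost $O(\gamma)$, such that $G\cup F_{<l}\cup J_l$ is feasible.

First use $(Z\setminus D)\cup N\cup(S_i\setminus F_{<j})\cup J_j$ in the definition of $\Phi_j$. This set has $O(n_j)$ edges outside $Z$, so their fixed surcharges total $O(\gamma)$. With (a) we get
$$\varphi_i\le\varphi_{i-1}+2c(S_i)-\delta\,c(D^-)+O(\gamma).$$
This gives (3) if $c(D^-)\ge\delta/2$.

Next use $(Z\setminus(D\cup F_j))\cup N\cup J_{j+1}$ in the definition of $\Phi_{j+1}$. This set has $O(n_{j+1})$ edges and cost at most $c(Z)+O(\gamma)\le3$. The edges of $D^-$ are frozen and still have to be paid for, so
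$$\Phi_{j+1}\le\varphi_{i-1}+c(S_i)+c(D^-)+3\delta_{j+1}+O(\gamma).$$
Step 2 selected $k=j$, which means $\varphi_i<\Phi_{j+1}-\delta$. This gives (3) if $c(D^-)<\delta/2$.

For exceptional indices we use $\varphi_i\le\varphi_{i-1}+2$. By (1),
$$\sum_i c(S_i)\le\int_0^{R_j}\min\Big\{n,\frac2{\varepsilon x}\Big\}\,dx\le1+\frac2\varepsilon\ln(nR_j)=O(K/\gamma^2).$$
Summing over all $i$ yields $q\delta^2/4\le\gamma^{-O(1)}+O(K/\gamma^2)$. □

**Lemma 5.** *For a suitable $K$, Algorithm Level-Freeze inserts at most $\varepsilon^{-O(1)}n$ edges in total.*

*Proof.* Step 1 inserts at most $n$ edges. Level $j$ is recomputed at most $Q_1\cdots Q_j$ times, and each time $|Z_j|\le2n_j/\gamma_j$. It therefore inserts at most
$$I_j=Q_1\cdots Q_j\cdot\frac{6n\,(\gamma_1\cdots\gamma_{j-1})^K}{\gamma_j}$$
edges. As $\gamma_{j+1}\ge\gamma_j^2$, we have $I_{j+1}/I_j\le K\gamma_j^{K-2C-1}$. This is at most $1/2$ for large enough $K$. The total is then at most $n+2I_1$. □

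### 3.3 General Instances

It remains to handle the growth of the optimum. For this we follow the freezing idea of [17].

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$, the online Steiner forest problem has a deterministic $(1+\varepsilon)$-competitive algorithm, of unrestricted running time, with amortized budget $(1/\varepsilon)^{O(1)}$.*

*Proof.* It suffices to achieve ratio $1+O(\varepsilon)$ for small $\varepsilon$. Iteration $t$ belongs to *stage* $g=\lceil\log_2\max_{s\le t}\mathrm{OPT}_s\rceil$. Then $\mathrm{OPT}_t\le2^g\le4\,\mathrm{OPT}_t$.

Let $\Delta=\lceil\log_2(1/\varepsilon)\rceil$. In stage $g$, the stages $g'\le g-\Delta$ are *retired*, and the requests of later stages are *active*. When stage $g'$ retires, we permanently buy a solution for its requests of cost at most $2^{g'}$, with at most four edges per request. These solutions cost $O(\varepsilon2^g)$ in total.

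The active requests are handled in *runs*. A run that starts with $a$ active requests passes them, and all following ones, through a fresh copy of the procedure of Lemma 2. It applies Level-Freeze to the result, with $n=4a$ and with $2^{g+1}$ as the unit of length. A new run starts when the stage changes or the number of active requests exceeds $2a$. Each run thus sees a bounded instance.

By Lemmas 2 and 3, the total cost is at most
$$(1+4\varepsilon)\mathrm{OPT}_t+O(\varepsilon2^g)=(1+O(\varepsilon))\mathrm{OPT}_t .$$
By Lemma 5, the runs of one stage insert $\varepsilon^{-O(1)}$ edges per request that has been active in it. Every request is active in at most $\Delta$ stages. □

If only the ends of requests are ever revealed, shortcutting shows that the same algorithm is $(2+2\varepsilon)$-competitive against the optimum of the unknown surrounding space.

## 4 Short Tours Are Mostly Straight

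Fix a tour of length $L$ on a node set $V$ with $|V|\ge2$, and a number $\eta>0$ below a suitable absolute constant. Balls $B(y,\rho)$ are closed and are taken within $V$.

### 4.1 Pieces and Knots

A *piece* $P$ is a non-empty set of tour edges. Its *size* $s(P)$ is the diameter of its node set. Its *boundary* $\partial P$ consists of the nodes incident to one tour edge in $P$ and one outside $P$. Its *weight* $w(P)$ is the diameter of $\partial P$, or 0 if the boundary is empty.

Start with the partition of the tour into single edges. A family of current pieces with union $U$ is *reducible* if its total weight is at least $w(U)+\eta s(U)$. As long as there is a reducible family, merge one with minimum $s(U)$. At the end, merge all remaining pieces. The pieces created by merging are called *knots*.

Knots are created in order of non-decreasing size, because a reducible family either contains the latest knot or was available before it. Let $\mathcal P_\sigma$ be the partition once all knots of size at most $\sigma$ have been created. By construction,
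$$\sum_{P\in\mathcal C}w(P)\le w(U)+\eta s(U)\quad\text{if $\mathcal C\subseteq\mathcal P_\sigma$ has union $U$ with $s(U)\le\sigma$.}\tag{4}$$
In particular, the pieces of $\mathcal P_\sigma$ contained in a ball of radius $\rho\le\sigma/2$ weigh at most $2\rho(1+\eta)$.

The total weight starts at $L$, and every merge except the final one lowers it by at least $\eta$ times the size of the knot. Hence
$$\text{the sizes of all edges and knots sum to at most }3L/\eta.\tag{5}$$

A *chain* is a sequence of distinct pieces of one partition in which consecutive pieces share a node. Such a node lies in the boundary of both pieces.

**Lemma 6.** *Suppose all pieces of a partition that meet $B(y,\rho)$ have size at most $\xi$. Consider a chain whose first piece contains a node $y'$ of this ball, and in which some piece is not contained in the ball. The pieces before the first such piece weigh at least $\rho-d(y,y')-2\xi$.*

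*Proof.* If the first piece already leaves the ball, the bound is negative. Otherwise, the chain leaves its first piece within distance $\xi$ of $y'$. It enters the first piece not contained in the ball at distance more than $\rho-\xi$ from $y$. Each piece in between is entered and left at boundary nodes. □

A node is *rough at scale* $\sigma$ if it is within distance $4\sigma$ of a piece $P\in\mathcal P_{2\sigma}$ with $s(P)>\eta\sigma$.

**Lemma 7.** *For each integer power of two $\sigma$, let $V_\sigma$ be a set of nodes that are rough at scale $\sigma$, with pairwise distances greater than $\eta\sigma$. Then $\sum_\sigma\sigma|V_\sigma|=O(L/\eta^3)$.*

*Proof.* Fix $\sigma$ and let $\xi=\eta\sigma/8$. Let $\nu_\sigma$ be the number of edges and knots of size greater than $\xi$. The balls $B(v,4\xi)$, $v\in V_\sigma$, are disjoint. None of them is all of $V$, since $V$ has diameter greater than $\eta\sigma$ if $V_\sigma\neq\emptyset$. At most $2\nu_\sigma$ of them meet a tour edge longer than $\xi$. By Lemma 6, each of the others contains pieces of $\mathcal P_\xi$ of total weight at least $2\xi$.

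Every rough node is within $4\sigma$ of a knot of size in $(\eta\sigma,2\sigma]$, or of an end of an edge longer than $\eta\sigma$. So each of our balls lies in one of $2\nu_\sigma$ balls of radius $7\sigma$. By (4), those of the pieces just found that still belong to $\mathcal P_{14\sigma}$ weigh $O(\sigma\nu_\sigma)$.

The other pieces were merged directly into knots of size in $(\xi,14\sigma]$. Let $\omega_\sigma$ be their weight. We obtain
$$\sigma|V_\sigma|=O\big((\sigma\nu_\sigma+\omega_\sigma)/\eta\big).$$
By (5), $\sum_\sigma\sigma\nu_\sigma=O(L/\eta^2)$. Each piece contributes to $\omega_\sigma$ for $O(\log\frac1\eta)$ scales, so $\sum_\sigma\omega_\sigma=O(L/\eta^2)$ as well. □

### 4.2 Coordinates

The *thickness* of the tour at a node $u$, for scale $\sigma$, is
$$\beta_\sigma(u)=\max_{P\in\mathcal P_\sigma}\big(\min\{s(P),\eta\sigma\}-\eta\,d(u,P)\big).$$
It lies in $(0,\eta\sigma]$, is $\eta$-Lipschitz in $u$, and is non-decreasing in $\sigma$. If $\beta_\sigma(u)+\eta\rho<\eta\sigma$, then every piece of $\mathcal P_\sigma$ meeting $B(u,\rho)$ has size at most $\beta_\sigma(u)+\eta\rho$.

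Where the thickness is small, a single coordinate describes the distances on all scales down to the thickness.

**Lemma 8.** *Let $\sigma=1000\tau$ and $\beta=\beta_\sigma$, and suppose that $\beta(x)\le\eta\tau$. There is a map $\pi:B(x,\tau)\to\mathbb R$ such that for all $u,v\in B(x,\tau)$,*
$$d(u,v)\le|\pi(u)-\pi(v)|+O(\beta(u)+\beta(v)),\tag{6}$$
$$|\pi(u)-\pi(v)|\le(1+O(\eta))\,d(u,v)+O(\beta(u)+\beta(v)).\tag{7}$$

*Proof.* If $V$ has diameter at most $\sigma$, then $\mathcal P_\sigma$ is a single piece and $\beta$ equals that diameter everywhere. In this case take $\pi=0$. Assume now that the diameter exceeds $\sigma$.

*The spine.* The pieces of $\mathcal P_\sigma$ meeting $B(x,100\tau)$ have size at most $101\eta\tau$. Let $\mathcal C$ consist of those that can be reached from $x$ by a chain of such pieces, and let $U$ be their union. Then $s(U)\le\sigma$, so $U$ is not the whole tour. Its boundary is therefore non-empty, and it lies outside $B(x,100\tau)$.

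Choose two nodes of $\partial U$ at distance $w(U)$, and a chain $P_1,\dots,P_k$ in $\mathcal C$ between them. We call this chain the *spine*. Its *joints* are the two chosen nodes $y_0,y_k$, and one common node $y_l$ of $P_l$ and $P_{l+1}$ for each $0<l<k$.

The spine weighs at least $w(U)$. By (4), the rest of $\mathcal C$ weighs $O(\eta\tau)$. A shortest chain in $\mathcal C$ from $x$ to the spine shows that some joint is within $O(\eta\tau)\le\tau$ of $x$.

For $u\in B(x,\tau)$, let $\hat u=y_l$ be a nearest joint and put $\pi(u)=w(P_1)+\dots+w(P_l)$. Then $d(\hat u,\hat v)\le|\pi(u)-\pi(v)|$. All balls used below lie inside $B(x,100\tau)$, so the spine leaves them in both directions.

*Proof of (6).* Let $a=d(u,\hat u)\le2\tau$, and suppose $a>0$. Pieces meeting $B(\hat u,2a)$ have size at most $\xi=\beta(u)+3\eta a$. By Lemma 6, each half of the spine has weight at least $2a-2\xi$ inside this ball.

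The pieces contained in $B(u,a/2)$ also lie in this ball. They contain no joint, so they are not on the spine, and by Lemma 6 they weigh at least $a/2-2\xi$. Now (4) gives
$$4a+a/2-6\xi\le4a(1+\eta).$$
Hence $d(u,\hat u)=O(\beta(u))$, which proves (6).

*Proof of (7).* Suppose $W=|\pi(u)-\pi(v)|>0$. Let
$$a=d(\hat u,\hat v),\qquad\rho=2a+14\beta(\hat u),\qquad\xi=\beta(\hat u)+\eta\rho .$$
The joints $\hat u$ and $\hat v$ cut the spine into three chains. By Lemma 6, the two outer chains have weights at least $\rho-2\xi$ and $\rho-a-2\xi$ inside $B(\hat u,\rho)$. The middle chain has weight at least $\min\{W,\rho-2\xi\}$ there. By (4),
$$\min\{W,\rho-2\xi\}\le a+4\xi+2\eta\rho .$$
By the choice of $\rho$, the right-hand side is less than $\rho-2\xi$. Therefore $W\le(1+12\eta)a+O(\beta(\hat u))$. Since $d(u,\hat u)=O(\beta(u))$ and $d(v,\hat v)=O(\beta(v))$, this gives (7). □

We record one consequence. If $\pi(u)\le\pi(z)\le\pi(v)$, then
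$$d(u,z)+d(z,v)\le(1+O(\eta))\,d(u,v)+O(\beta(z)).\tag{8}$$
To see this, apply (6) to $u,z$ and to $z,v$, and (7) to $u,v$. Then use $\beta(u)+\beta(v)\le2\beta(z)+\eta(d(u,z)+d(z,v))$ and rearrange.

## 5 Proof of the Repair Theorem

Set
$$p=\lceil1/\gamma\rceil,\qquad\eta=\gamma^4,\qquad\zeta=2^{-p}\gamma^{14}.$$
We construct $D$, $N$ and $Y_i$ for every index $i$. The difference $c(N)-c(D)$ will be at most $O(\gamma)$ plus certain *one-time costs*, whose sum over all indices is $\gamma^{-O(1)}$. The exceptional indices are those whose one-time costs exceed $\gamma$.

We need two known results.

**Lemma 9 (Bateni, Hajiaghayi and Marx [3]).** *Consider a graph with non-negative edge costs and non-negative vertex potentials. It has a subgraph $H$, of cost at most twice the total potential, with the following property. For every subgraph $X$ there is a vertex set $Q$ of potential at most $c(X)$, such that any two vertices outside $Q$ that are connected in $X$ are connected in $H$.*

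**Lemma 10 (Borchers and Du [6]).** *Let $G$ be a graph and $A$ a node set. There is a family of trees, made of copies of edges of $G$ and zero-length edges between copies of a node, with the following properties.*

- *The total cost is at most $(1+1/p)c(G)$.*
- *Each tree has maximum degree at most 3 and at most $2^p$ leaves, all in $A$. Each of its paths has at most $2p-2$ nodes of degree 3.*
- *Two nodes of $A$ are connected in $G$ if and only if they are connected in the hypergraph formed by the leaf sets.*

We recall the construction, since we use the bound on paths. Turn each component into a rooted binary tree whose leaves are its nodes in $A$. Give each inner node a path down to a leaf, such that these paths are edge-disjoint. Cut the tree at every $p$-th depth, and extend each part at its lower cut nodes by their paths. One of the $p$ possible offsets gives the cost bound.

### 5.1 Clusters and Charts

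The objects in this subsection do not depend on $i$.

In the complete graph on all nodes involved, contract each component of $Y$ and give it potential $1/\gamma$ times its cost. All other nodes get potential zero. Let $H$ be the graph of Lemma 9. A *cluster* is the set of nodes of $Y$ in one component of $Y\cup H$.

By doubling and shortcutting, the clusters have tours of total length $O(1/\gamma)$. We apply Sect. 4 to each of these tours separately. Every request lies within one cluster.

Consider a request $ab$ of length $\ell$, with $a$ designated as its first end. Its *scale* is the largest power of two $\sigma$ with $\beta_\sigma(a)\le\eta\ell$. This inequality holds for $\sigma\le\ell$. It fails for very large $\sigma$, where $\beta_\sigma$ is the diameter of the cluster. So the scale exists and $\sigma>\ell/2$. Also $\beta_\sigma(b)\le2\eta\ell$.

Both ends are rough at scale $\sigma$. Indeed, let $P$ attain $\beta_{2\sigma}(a)$. Then $d(a,P)<2\sigma$, and so $d(b,P)<4\sigma$. If $s(P)\le\eta\sigma$, then $P$ would belong to $\mathcal P_\sigma$ and contribute the same value to $\beta_\sigma(a)$. This is impossible because $\beta_{2\sigma}(a)>\beta_\sigma(a)$.

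Put $\tau=\sigma/1000$. The request is *large* if $\ell>\tau/40$, *small* if $\ell\le\zeta\tau$, and *medium* otherwise.

For each cluster and scale, choose a maximal set of first ends of small and medium requests with pairwise distances greater than $\tau/40$. Each chosen node $x$ is the center of a *chart*, with thickness $\beta=\beta_\sigma$ and with the coordinate $\pi$ of Lemma 8. Assign each small or medium request to one chart of its scale whose center is within $\tau/40$ of its first end. Both its ends then lie in $B(x,\tau/20)$. By Lemma 7,
$$\sum_{\text{charts}}\tau=O(\gamma^{-13}).\tag{9}$$

Let $z\ne z'$ be ends of requests of one chart, and let $\ell$ be the length of the shorter of these requests. Sparsity gives $d(z,z')>\varepsilon\ell$. One of the two nodes has thickness at most $2\eta\ell$, and $\beta$ is $\eta$-Lipschitz. Together with (6) and (7), this gives
$$\beta(z),\beta(z')\le3\gamma^3d(z,z'),\qquad\tfrac12d(z,z')\le|\pi(z)-\pi(z')|\le2d(z,z').\tag{10}$$
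The coordinates of these ends lie in an interval of length at most $\tau$. Comparing each end with a neighbor in the order of $\pi$ yields
$$\sum_{z\text{ end of a request of the chart}}\beta(z)=O(\tau).\tag{11}$$

**Lemma 11.** *The large and medium requests have total length $\gamma^{-O(1)}$.*

*Proof.* The large requests of scale $\sigma$ form a forest and are shorter than $2\sigma$. Their ends are rough and more than $\varepsilon\tau/40\ge\eta\sigma$ apart. Lemma 7 bounds their total length by $O(\gamma^{-13})$.

By sparsity and (10), a chart has $O(\tau/(\varepsilon y))$ requests with length in $[y,2y]$. Its medium requests fall into $O(\log\frac1\zeta)=O(1/\gamma)$ such classes, so their total length is $O(\tau/\gamma^2)$. Now use (9). □

### 5.2 Blocks and Gaps

Fix $i$. We call the requests in $B_1\cup\dots\cup B_{i-1}$ *old* and those in $B_i$ *new*.

Apply Lemma 9 to $X_i$, and let $Y_i$ be the union of the components of $Y$ that belong to $Q$. Then $c(Y_i)\le3\gamma$, and nodes of $Y\setminus Y_i$ that are connected in $X_i$ lie in the same cluster.

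We form three kinds of trees, called *blocks*:

1. each edge of $X_i\cap(Y\setminus Y_i)$ of length at most $\gamma/m$;
2. the trees of Lemma 10 for the remaining edges of $X_i$, where $A$ is the node set of $Y\setminus Y_i$;
3. each edge obtained by shortcutting $Y_i$ to the ends of old requests in it.

The edges of the third kind are put into $N$. There are at most $2m$ of them, of total cost $O(\gamma)$.

The blocks cost at most $c(X_i)+O(\gamma)$ in total, and each has all its leaves in one cluster. Let $\mathcal H$ be the hypergraph of their leaf sets, on the nodes of $Y$. It connects the ends of every old request. It also connects any two nodes of $Y\setminus Y_i$ that $X_i$ connects.

We put the new large and medium requests into $N$ as edges. By Lemma 11, this is a one-time cost.

For the small requests, consider a chart with center $x$. Each of its old or new small requests defines the closed *interval* between the coordinates of its ends. Sort all these ends by $\pi$. Two consecutive ends $z,z'$, with $\pi(z)<\pi(z')$, form a *gap*. A gap is *needed* if it lies in the interval of a new request. It suffices to connect the two ends of every needed gap. There are at most $2m$ gaps in all charts together.

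A block is *local* if all its leaves lie in $B(x,\tau/3)$. A *local component* is a component of the hypergraph that the local blocks form on this ball. The gap $z,z'$ is *crossed* if some local component contains nodes $u,v$ with $\pi(u)\le\pi(z)$ and $\pi(v)\ge\pi(z')$. For each needed gap that is not crossed, we put the edge $zz'$ into $N$.

**Lemma 12.** *These edges cost $O(\gamma)$ plus one-time costs.*

*Proof.* By (10), we may measure gaps by their length in the coordinate $\pi$. A gap that lies in no old interval is interior-disjoint from all old intervals. If it is needed, then old intervals cover it for all later indices. Over all indices, such gaps have total length at most $\tau$ per chart. By (9), they are a one-time cost.

Now consider the old intervals that contain an uncrossed gap. Choose a maximal pairwise disjoint family $I_1<\dots<I_k$ of them. Every interval has length at most $2\zeta\tau$. So the uncrossed gaps inside old intervals have total length at most $6k\zeta\tau$.

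For even $l$, consider the local component of the left end of $I_l$. Both $I_{l-1}$ and $I_l$ contain an uncrossed gap. Hence all coordinates in this component lie strictly between $\min I_{l-1}$ and $\max I_l$. This has three consequences:

- The components for different even $l$ are disjoint.
- Each of them lies in $B(x,\tau/6)$, by (6), (7) and $\beta\le2\eta\tau$.
- None of them contains the right end of its interval.

Since $\mathcal H$ connects the two ends of $I_l$, the component contains a leaf of a non-local block. Call a pair of a non-local block and one of its leaves in $B(x,\tau/6)$ an *exit* of the chart. We have shown that there are at least $\lfloor k/2\rfloor$ exits.

The block of an exit costs at least $\tau/6$. Moreover, a node lies in $B(x,\tau/6)$ for only $O(1)$ charts of each scale. Indeed, the centers of these charts have pairwise distances in $(\tau/40,\tau/3]$, and the coordinate of any one of the charts preserves these distances up to $O(\eta\tau)$.

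Each block has at most $2^p$ leaves. Summing a geometric series for each leaf gives
$$\sum_{\text{charts}}\tau\cdot\#\text{exits}=O(2^p).$$
With (9), the total length in question is $O(\zeta(2^p+\gamma^{-13}))=O(\gamma)$. □

### 5.3 Threading the Crossed Gaps

Let $z,z'$ be a needed gap that is crossed, and fix a local component that crosses it. The coordinate ranges of its blocks cover $[\pi(z),\pi(z')]$. So one of these blocks has leaves $u,v$ with $\pi(u)\le\pi(z)\le\pi(v)$. We create a *hook* from $z$ to this block, with *price* $\beta(z)$, and do the same for $z'$. There are at most $4m$ hooks.

Go through the hooks of all charts in any order. Discard a hook if its node and its block are already connected by $\mathcal H$ and the hooks kept so far. It remains to realize the connections given by the kept hooks.

**Lemma 13.** *The total price of the kept hooks is $O(\gamma^3)$ plus one-time costs.*

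*Proof.* Call an end of a new small request *fresh* in its chart if it is not an end of an old small request of that chart. A node is fresh in a given chart for at most one index $i$. By (9) and (11), the total thickness of the fresh ends is a one-time cost.

Give each component of $\mathcal H$, including single nodes, a value. It is the cost of its blocks, plus $\beta(z)/\gamma^3$ for each of its nodes $z$ and each chart in which $z$ is fresh. We show that both components joined by a hook at $z$ have value at least $\beta(z)/(15\gamma^3)$.

For the component of $z$, this is clear if $z$ is fresh. Otherwise that component connects an old request of the chart with end $z$, and this request has length at least $\beta(z)/(2\eta)$.

Let $z'$ be the other end of the gap. The component of the block contains nodes $u,v$ whose coordinates enclose the whole gap. Applying (8) to $z$ and to $z'$ gives
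$$d(z,z')\le4d(u,v)+O(\beta(z)+\beta(z')).$$
By (10), it follows that $d(z,z')\le5d(u,v)$, and so $\beta(z)\le15\gamma^3d(u,v)$.

Lemma 1 completes the proof. □

Consider a kept hook from $z$ to a block whose leaf set $A$ has diameter $\ell$. Let $u,v\in A$ be the leaves that defined the hook, and let $C_0$ be a large absolute constant.

- If $\ell\le\max\{\gamma/m,\,C_0\beta(z)\}$, we put the edge $zu$ into $N$. By (8), it costs $O(\gamma/m+\beta(z))$.
- Otherwise we say that $z$ is *threaded* into the block. Then (8) gives $d(u,z)+d(z,v)\le2\ell$, so $z$ is within distance $\ell$ of $A$.

Each block with threaded nodes is modified once, as follows. Delete its path between two leaves at distance $\ell$. This path has length at least $\ell$. At most $2p$ of the remaining parts contain leaves of the block, and we choose one such leaf from each of them. Then put into $N$ a shortest path on the chosen leaves and the threaded nodes that visits all of them.

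**Lemma 14.** *The new path has length at most $\ell+O(p\eta\ell+pb)$, where $b$ is the total price of the hooks threaded into the block.*

*Proof.* The hooks may come from different charts. Among these charts take one of least scale, with center $x$, coordinate $\pi$ and thickness $\beta$. Since $A\subseteq B(x,\tau/3)$, all threaded nodes lie in $B(x,\tau)$.

Thickness is monotone in the scale, so $\beta(z)$ is at most the price of the hook for every threaded node $z$. By the Lipschitz property, $\beta\le b+2\eta\ell$ on $A$. Put $E=b+\eta\ell$. By (6) and (7), $\pi$ preserves all distances among $A$ and the threaded nodes up to $O(E)$.

In particular, $\pi(A)$ spans an interval of length at most $\ell+O(E)$. For each threaded $z$, inequality (8) in its own chart gives $d(u,z)+d(z,v)\le d(u,v)+O(E)$ for some $u,v\in A$. So $\pi(z)$ is within $O(E)$ of that interval.

Visit the chosen leaves and the threaded nodes in the order of $\pi$. The coordinate differences sum to at most $\ell+O(E)$, and the error terms in (6) sum to $O(b+pE)$. □

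Finally, let $D$ consist of the edges of $X_i\setminus Y_i$ of which no copy remains in any block. We verify the claims of Theorem 1.

*Claim (c).* The leaves of each block are still connected in $(X_i\setminus D)\cup N$, and every kept hook is realized. Hence all connections of $\mathcal H$ persist, and the ends of every needed gap are connected. All new requests are therefore satisfied.

*Claim (b).* Blocks of the first kind are never modified, and $D$ avoids $Y_i$. So $D$ contains no edge of $Y$ of length at most $\gamma/m$. Every node of $N$ is a leaf of a block or an end of an old or new request. All of these, except possibly ends of new requests, are nodes of $X_i$.

*Claim (a).* We have $c(Y_i)\le3\gamma$. Each hook contributes $O(p)$ edges to $N$, and there are $O(m)$ other edges. Thus $|N|=O(m/\gamma)$.

The blocks initially cost at most $c(X_i)+O(\gamma)$. What remains of them costs at least $c(X_i)-c(Y_i)-c(D)$. So the deleted paths cost at most $c(D)+O(\gamma)$ in total.

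By Lemmas 13 and 14, the new paths exceed the deleted ones by at most $O(p\eta+p\gamma^3)=O(\gamma)$ plus one-time costs. Multiplying one-time costs by $p$ keeps their sum at $\gamma^{-O(1)}$. By Lemmas 11–13, all other edges of $N$ cost $O(\gamma)$ plus one-time costs.

Only $\gamma^{-O(1)}$ indices have one-time costs above $\gamma$. For all other indices, $c(N)\le c(D)+O(\gamma)$. This proves Theorem 1 and completes the proof of Theorem 2. □

## References

1. N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete Comput. Geom.*, 10:113–121, 1993.
2. B. Awerbuch, Y. Azar, and Y. Bartal. On-line generalized Steiner problem. *Theor. Comput. Sci.*, 324:313–324, 2004.
3. M. Bateni, M. Hajiaghayi, and D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *J. ACM*, 58(5), 2011.
4. P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *STOC 1997*.
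5. M. Bern and P. Plassmann. The Steiner problem with edge lengths 1 and 2. *Inf. Process. Lett.*, 32:171–176, 1989.
6. A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26:857–869, 1997.
7. S. Chechik and C. Wulff-Nilsen. Near-optimal light spanners. *ACM Trans. Algorithms*, 14(3), 2018.
8. G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets.* American Mathematical Society, 1993.
9. G. C. David and R. Schul. A sharp necessary condition for rectifiable curves in metric spaces. *Rev. Mat. Iberoam.*, 37, 2021.
10. A. Gu, A. Gupta, and A. Kumar. The power of deferral: Maintaining a constant-competitive Steiner tree online. *SIAM J. Comput.*, 45:1–28, 2016.
11. A. Gupta and A. Kumar. Online Steiner tree with deletions. In *SODA 2014*.
12. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4:369–384, 1991.
13. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.
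14. H. Le and S. Solomon. A unified framework for light spanners. In *STOC 2023*.
15. Y. Long, S. Mahabadi, S. Sarkar, and J. Tarnawski. Online Steiner forest with recourse. arXiv:2605.09821.
16. B. Maharjan, S. Bhattarai, G. Sharma, and S. S. Kulkarni. $(2+\epsilon)$-competitive fully-dynamic Steiner tree with constant worst-case recourse. arXiv:2612.42804.
17. N. Megow, M. Skutella, J. Verschae, and A. Wiese. The power of recourse for online MST and TSP. In *ICALP 2012*. Journal version: *SIAM J. Comput.*, 45:859–880, 2016.
18. K. Talwar. Bypassing the embedding: Algorithms for low dimensional metrics. In *STOC 2004*.
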